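# FACTORIAL LOWER BOUNDS FOR SYMMETRIC QUASI-NEWTON UPDATES OF THE KUHN-TUCKER MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The damped symmetric update used by Garcia Palomares and Mangasarian, and Powell's symmetric Broyden (PSB) update, are applied to the Kuhn-Tucker equations of an equality constrained quadratic program. Unit steps are computed from the whole updated matrix. The Kuhn-Tucker matrix is assumed to be nonsingular, of order at least three, and close to its initial estimate. Its inertia is shown to decide the worst-case rate.

If the matrix is definite, the relative error after $k$ steps is at most $\exp(-\kappa k^2)$. If it is indefinite, as it is whenever a constraint is present, then for each fixed damping parameter some run has error ratios asymptotic to a positive multiple of $1/k$. In the indefinite case the largest possible relative error of PSB after $k$ steps is $(\Theta(1)/\sqrt k)^k$. If the damping parameter may vary in $[1/9,1/2]$, the ratios in that case can exceed any nonincreasing sequence with a small enough sum of squares. The classical $k^{-k/2}$ estimate is therefore sharp on a fixed problem with two variables and one constraint.

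## 1. INTRODUCTION

We determine how slow the superlinear convergence of symmetric updating schemes can be on the problem

$$\text{minimize }\{f(x)\mid g(x)=0\},\tag{1.1}$$

where $f:R^n\to R$ is quadratic and $g:R^n\to R^m$ is affine. Put $z=(x,u)$, $d=n+m$ and $L(z)=f(x)+u^Tg(x)$. We assume that the constant matrix $A=\nabla_z^2L$ is nonsingular, so that 1.1 has a single Kuhn-Tucker point $\bar z$. Second order sufficiency and linear independence of the constraint gradients guarantee this. When $m\ge1$, $A$ has a zero diagonal block and is therefore indefinite.

Garcia Palomares and Mangasarian [5] proved superlinear convergence of a class of quasi-Newton algorithms for constrained problems, without quantifying the rate. An unusual feature of their implementation is that it estimates the entire $d\times d$ matrix $\nabla_z^2L$ by a symmetric rank-two update. We show that the indefiniteness of this matrix limits the rate that the update can deliver. The steps can stay close to a vector $v$ with $v^TAv=0$, and then very little is learned about $A$ at each iteration. On every problem 1.1 with $m\ge1$ and $d\ge3$, this slows the worst case to $\exp(-\Theta(k\log k))$. For definite $A$ we prove the bound $\exp(-\kappa k^2)$.

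Upper bounds of the form $(K/\sqrt k)^k$ go back to Broyden [1], and the underlying Frobenius norm argument was applied to the PSB update [12] by Broyden, Dennis and Moré [2]. Explicit bounds of this form for nonlinear problems are due to Rodomanov and Nesterov [13] and Jin and Mokhtari [8] for BFGS and DFP, and to Lin, Ye and Zhang [9] for Broyden's method. Such bounds need not be sharp in a fixed dimension: Gay [6] showed that Broyden's method solves a linear system in at most $2d$ steps.

The closest negative results are those of Yuan [14] and of Liu, Li and Wen [10], who show that variable metric methods with exact line searches have no guaranteed Q-order above one. Those results concern pairs of consecutive errors and are compatible with a very fast overall decrease. Our lower bounds hold for the error itself. We know of no earlier example in a fixed dimension, with a Lipschitz continuous Hessian, on which PSB or the update of [5] converges at only a factorial rate.

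Vectors are columns, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. A single subscript usually counts iterations, and the subscript $+$ marks the next iterate. Double subscripts denote matrix entries. The letters $\kappa$ and $K$ stand for small and large positive constants, which may change from line to line.

## 2. ALGORITHM

Fix an integer $N\ge1$ and an interval $T=[t_{\min},t_{\max}]\subset(0,1]$, with $t_{\max}<1$ if $N>1$.

**Step 1:** Choose $z_0$ and a symmetric $d\times d$ matrix $H_0$. Put $C_0=I$ and $i=0$.

**Step 2:** Stop if $\nabla_zL(z_i)=0$. Otherwise solve $H_is_i=-\nabla_zL(z_i)$ and put $z_{i+1}=z_i+s_i$.

**Step 3:** Choose $t_i\in T$ and compute

$$w_i=\nabla_zL(z_{i+1})-\nabla_zL(z_i)-H_is_i,\qquad c_i=\frac{C_is_i}{s_i^TC_is_i},$$

$$H_{i+1}=H_i+t_i(w_ic_i^T+c_iw_i^T)-t_i^2(s_i^Tw_i)c_ic_i^T .$$

Put $C_{i+1}=I$ if $N$ divides $i+1$, and $C_{i+1}=C_i(I-t_is_ic_i^T)$ otherwise. Increase $i$ by one and return to step 2.

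**Remark 1:** For $N=d$, step 3 is the update of [5, section 4]. For $N=1$ and $t_i=1$ it is PSB. We call the $N$ iterations between two resets of $C_i$ a *sweep*.

**Remark 2:** The update reduces the error of the whole matrix $H_i$ along $s_i$, and step 2 accordingly uses the whole matrix. The subproblems of [5] use only its upper left block, together with exact constraint gradients. The two steps agree when $m=0$. For $m>0$ we make no claim about that variant, or about methods such as Han's [7] that update only an $n\times n$ matrix.

**Remark 3:** Multiplying $z_0-\bar z$ by a nonzero scalar leaves all error ratios unchanged. Our slow runs may therefore begin arbitrarily near $\bar z$, and they limit any local theory for nonlinear problems as well.

**Remark 4:** The slow runs require special $z_0$ and $H_0$, and we do not assert that they are typical. For fixed $t<1$ we locate the worst-case coefficient of $k\log k$ only between $1/2$ and $1$.

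## 3. RATE OF CONVERGENCE OF THE ALGORITHM

Let $\beta=\|A^{-1}\|$ and $0<\delta\le1/(4\beta)$. A *start* is a pair $(z_0,H_0)$ with $z_0\ne\bar z$, $H_0$ symmetric and $\|H_0-A\|_F\le\delta$. Write

$$e_i=z_i-\bar z,\qquad r_i=\|e_{i+1}\|/\|e_i\|.$$

Both are taken to be zero once the algorithm has stopped.

**3.1 Theorem:** *Let $A$ be nonsingular. There is a $\kappa>0$, depending only on $A$, $N$ and $T$, with the following properties.*

**a.** *For every start and all $t_i\in T$, the algorithm is well defined and*

$$\sum_i r_i^2\le\frac{2\beta^2\delta^2}{t_{\min}},\qquad \|e_k\|\le\Big(\frac{2\beta\delta}{\sqrt{t_{\min}k}}\Big)^k\|e_0\|.$$

*If $A$ is definite, then also $\|e_k\|\le\exp(-\kappa k^2)\|e_0\|$.*

*In the remaining parts, let $A$ be indefinite and $d\ge3$.*

**b.** *For PSB and each $k\ge1$ there is a start with $\|e_k\|\ge(\kappa\delta/\sqrt k)^k\|e_0\|$.*

**c.** *Let $T=[1/9,1/2]$. For each positive nonincreasing sequence $\{a_i\}$ with $\sum a_i^2\le\kappa^2\delta^2$, there are a start and parameters $t_i\in T$ such that $r_i\ge a_i$ for all $i$.*

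**d.** *For each fixed $t\in T$ there is a start such that, with $t_i=t$ for all $i$, the sequence $ir_i$ has a finite positive limit. In particular $\|e_k\|=\exp(-k\log k+O(k))$.*

Part c is a converse to the first inequality of part a. Taking $a_i$ proportional to $1/(\sqrt{i+2}\,\log(i+2))$ gives a single run with $\|e_k\|=\exp(-(\frac12+o(1))k\log k)$.

**Proof:** We begin with the upper bounds. We then magnify the iteration near a vector $v$ with $v^TAv=0$, and build slow runs from periodic solutions of the limiting recursion. Periodic constructions have been used before to show nonconvergence of BFGS [4].

Put $E_i=H_i-A$ and $P_i=I-t_is_ic_i^T$. Since $w_i=Ae_{i+1}=-E_is_i$, the algorithm becomes

$$E_{i+1}=P_i^TE_iP_i,\qquad (A+E_{i+1})s_{i+1}=E_is_i .\tag{3.2}$$

Any $s_0\neq0$ can be obtained by choosing $z_0$.

Number the iterations of a sweep $j=0,\dots,N-1$ and put $\Gamma=P_0\cdots P_{N-1}$. We have $C_j=P_0\cdots P_{j-1}$, and the Cauchy-Schwarz inequality gives $(1-t_j)C_j\preceq C_jP_j\preceq C_j$. Hence $0\prec C_j\preceq I$, $0\preceq\Gamma\preceq I$, and

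$$E_j=C_jE_0C_j,\qquad E_N=\Gamma E_0\Gamma,\qquad I-\Gamma=\sum_jt_j\frac{C_js_js_j^TC_j}{s_j^TC_js_j}.\tag{3.3}$$

Thus $\|E_i\|_F\le\delta$ for all $i$, and $H_i$ is nonsingular. From $e_i=-(I+A^{-1}E_i)s_i$ we get

$$\tfrac34\|s_i\|\le\|e_i\|\le\tfrac54\|s_i\|.\tag{3.4}$$

**Proof of part a.** Put $\nu_i=\|E_is_i\|/\|s_i\|$, so that $r_i\le\frac43\beta\nu_i$. If the algorithm stops, continue the matrix recursion with arbitrary nonzero vectors and assign $\nu_i=0$ to them. In each sweep, 3.3 gives

$$\|E_0\|_F^2-\|E_N\|_F^2\ge\operatorname{tr}E_0(I-\Gamma)E_0\ge t_{\min}\sum_j\nu_j^2 .$$

Summing over sweeps proves the first inequality. The inequality of arithmetic and geometric means gives the second.

Now let $A$ be definite. We use a determinant as a potential, an idea familiar from [3, 13]. For $\eta>0$ put

$$\Phi(E)=\log\det(I+E^TE/\eta^2).$$

This is an increasing function of the singular values, so multiplying $E$ on either side by a contraction does not increase it.

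Suppose $\nu_i\ge\eta$. Let $E$ be the error matrix at the beginning of the sweep containing $i$, and let $\Gamma,\Gamma'$ belong to this sweep and the next. Put $v'=C_is_i/\|s_i\|$ and $v=Ev'$. Then $\|v'\|\le1$, $\|v\|\ge\eta$ and $H_{i+1}s_{i+1}=\|s_i\|C_iv$. The matrices $H_{i+1}$ are definite with bounded condition numbers, so

$$|s_{i+1}^TC_iv|\ge\kappa\|s_{i+1}\|\,\|C_iv\|.\tag{3.5}$$

This forces $\|\Gamma'\Gamma v\|<\|v\|$. Otherwise $\Gamma v=\Gamma'v=v$. By 3.3 we would then have $s_j^TC_jv=0$, and hence $C_jv=v$, throughout both sweeps, contrary to 3.5.

The unit vectors $v$, step directions and parameters in $T$ that satisfy 3.5 form a compact set, on which $\Gamma$ and $\Gamma'$ are continuous. Therefore $\|\Gamma'\Gamma v\|^2\le(1-2\kappa_1)\|v\|^2$ for a constant $\kappa_1>0$. Consider the inequality

$$\eta^2I+(\Gamma'\Gamma E)^T(\Gamma'\Gamma E)\preceq\eta^2I+E^2 .$$

At $v'$ the ratio of the two quadratic forms is at most $1-\kappa_1$, so the same holds for the ratio of the determinants. Thus $\Phi$ falls by at least $\kappa_1$ over the two sweeps.

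Each sweep is used for at most $2N$ indices $i$. Taking $\eta=\delta\exp(-\lambda)$ with $\lambda\ge0$, we find that at most $K\Phi(E_0)\le K_1(1+\lambda)$ indices have $\nu_i\ge\eta$. The $j$th largest $\nu_i$ is therefore at most $\delta\exp(1-j/K_1)$, and the $j$th largest $r_i$ is at most $\exp(-j/K_1)$. Multiplying $k$ of these bounds completes part a.

**Scaled coordinates.** From now on $A$ is indefinite and $d\ge3$. Since 3.2 is unchanged when $A$ and $E_i$ change sign, we may assume that $A$ has two positive eigenvalues and a negative one. Take corresponding orthogonal eigenvectors. In the plane of one positive eigenvector and the negative one, choose a unit vector $f_1$ with $f_1^TAf_1=0$, and $f_3\perp f_1$ with $f_1^TAf_3=1$. Let $f_2$ be the remaining eigenvector, scaled so that $f_2^TAf_2=1$. If $s_0$ and the range of $E_0$ lie in the span of these vectors, so do all later steps and ranges.

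For $\varepsilon>0$ put $h=\varepsilon^2$ and $B=[f_1,\varepsilon f_2,\varepsilon^2f_3]$. There are constants $\alpha$ and $\mu,\mu'>0$ such that

$$B^TAB=h\hat A,\qquad \hat A=\begin{bmatrix}0&0&1\\0&1&0\\1&0&\alpha h\end{bmatrix},\qquad B^TB=\operatorname{diag}(1,\mu h,\mu'h^2).$$

With a second scale $\omega>0$, we consider steps and error matrices of the form

$$s=\xi BX,\quad X=\begin{bmatrix}1\\p\\y\end{bmatrix},\qquad B^TEB=h\omega\hat E,\quad \hat E=Q^TSQ,\quad Q=\begin{bmatrix}-q&1&0\\-b&0&1\end{bmatrix}.$$

Thus $\hat E$ annihilates $V=(1,q,b)^T$, and $S$ is its lower right block, with entries $S_{22},S_{23},S_{33}$. We call $(p,y,q,b)$ the *state*.

Put $\tau=1-t$, $\hat C=B^TCB$, $\hat c=\hat CX/(X^T\hat CX)$ and $\hat P=I-tX\hat c^T$. Then 3.2 reads

$$\hat E_+=\hat P^T\hat E\hat P,\qquad \rho(\hat A+\omega\hat E_+)X_+=\hat EX,\qquad \xi_+=\omega\rho\xi,\tag{3.6}$$

where $\rho$ normalizes the first component of $X_+$. Between resets $\hat C_+=\hat C\hat P$. The new kernel vector $V_+$ is proportional to $\tau V+t(\hat c^TV)X$, because $\hat P$ maps this vector to $\tau V$.

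These rational formulas remain meaningful at $h=0$. There $\hat c=(1,0,0)^T$, and so $S_+=S$ for every $\omega$. At $h=\omega=0$ they reduce to

$$\begin{bmatrix}\rho p_+\\ \rho\end{bmatrix}=S\begin{bmatrix}p-q\\y-b\end{bmatrix},\qquad y_+=-b-qp_+,\qquad q_+=\tau q+tp,\qquad b_+=\tau b+ty.\tag{3.7}$$

No denominator vanishes along a solution of 3.7 with all $\rho_i\ne0$. Near such a solution, the result of a fixed number of sweeps is analytic in the state, $S$, the $t_i$, $h$ and $\omega$, and it changes $S$ by $O(h)$.

At a reset we may replace $\varepsilon$ by $\ell\varepsilon$ and $\omega$ by $\omega'$. The same $s$ and $E$ then have coordinates

$$(p/\ell,\ y/\ell^2,\ q/\ell,\ b/\ell^2),\qquad \frac{\omega}{\omega'}\,(S_{22},\ \ell S_{23},\ \ell^2S_{33}).\tag{3.8}$$

**Proof of part b.** Take $\varepsilon=1$, $p=q=0$, $S=\operatorname{diag}(0,\sigma)$ and $\omega=\kappa_1\delta$ with $\kappa_1$ small. For PSB this form is preserved, and 3.6 gives

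$$b_+=y,\qquad \sigma_+=\sigma\Big(1-\frac{\mu'y(y-b)}{1+\mu'y^2}\Big)^2,$$

$$y_+-\omega\sigma_+y(y_+-y)=-bD,\qquad \rho D=\sigma(y-b),$$

where $D=1+\alpha y_++\omega\sigma_+(y_+-y)$. For small $Y=(b,y)$ and $\sigma\in[\frac12,2]$, we obtain

$$Y_+=RY+G(Y)+O(\|Y\|^3),\qquad \sigma_+=\sigma+O(\|Y\|^2).$$

Here $R(b,y)=(y,-b)$, and $G$ is homogeneous quadratic with coefficients smooth in $\omega\sigma$.

After four steps the quadratic term is $\sum_{j=0}^3R^{3-j}G(R^jY)$. It vanishes because $R^2=-I$ and $G$ is even. Four steps therefore change $Y$ by only $O(\|Y\|^3)$.

Begin with $\sigma=1$ and $Y_0=(0,\eta)$, where $\eta=\kappa_2/\sqrt k$. For small $\kappa_1$ this is a start. For small $\kappa_2$, induction gives $\sigma_i\in[\frac12,2]$ and

$$\|Y_i-R^iY_0\|\le K(k\eta^3+\eta^2)\le\eta/4\qquad(i\le k).$$

Hence $|y_i-b_i|\ge\eta/2$ and $|\rho_i|\ge\kappa\eta$. By 3.4 and 3.6, $r_i\ge\kappa\delta/\sqrt k$ for $i<k$, which proves part b.

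The infinite runs require three lemmas. The first two are finite calculations, carried out in section 4.

**3.9 Lemma:** *For $S=S^*=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, the recursion 3.7 has a solution of period six with $t_i\in(1/9,1/2)$ and $\rho_i\ne0$. Along it, the derivative of state 4 with respect to $(t_0,t_1,t_2,t_3)$, with state 0 fixed, is nonsingular.*

**3.10 Lemma:** *Fix $t\in(0,1]$ and let $\zeta=-\sqrt{(1+\tau^2)/2}$ and $S=\operatorname{diag}(\zeta,1)$. Consider two steps of 3.7 followed by a change of sign of $p$ and $q$. This map has a fixed point $Y^*$ whose orbit has $\rho_i=(-1)^i$ and nonconstant $q_i$. If $t<1$, its derivative $M$ at $Y^*$ has no eigenvalue of modulus one. If $t=1$, the only such eigenvalue is $-1$, and it is semisimple.*

The third lemma turns a formal invariant curve into an orbit. Much more general results of this kind are known for holomorphic maps [11]. We give the standard Lyapunov-Perron argument for the case we need.

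**3.11 Lemma:** *Let $(U,h)\mapsto(F(U,h),\,h-h^2\phi(U,h))$ be real analytic near $(U^*,0)$, with $F(U^*,0)=U^*$ and $\phi(U^*,0)=\gamma>0$. Suppose that the eigenvalues of modulus one of $J=\nabla_UF(U^*,0)$ are semisimple. Suppose also that a formal power series $U(h)$ with constant term $U^*$ satisfies*

$$F(U(h),h)=U\big(h-h^2\phi(U(h),h)\big).\tag{3.12}$$

*Then there is an orbit with $h_j>0$, $U_j\to U^*$ and $jh_j\to1/\gamma$.*

**Proof:** For $k\ge2$, let $\bar U$ be the truncation of the series at degree $k+1$, and put $v=U-\bar U(h)$. Then $v_+=Jv+R(v,h)$, where

$$\|R(v,h)\|\le K(h+\|v\|)\|v\|+K_kh^{k+2}.$$

This holds in a neighborhood depending on $k$, with $K$ independent of $k$.

Let $\mathcal K$ be the set of sequences $(v_j)_{j\ge j_0}$ with $\|v_j\|\le j^{-k}$. It is convex, and compact in the product topology. Given such a sequence, define

$$h_{j_0}=1/(\gamma j_0),\qquad h_{j+1}=h_j-h_j^2\phi(\bar U(h_j)+v_j,h_j).$$

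For large $j_0$, induction gives $1/h_{j+1}-1/h_j\ge\gamma/2$ and $0<h_j\le2/(\gamma j)$. Hence $R_j=R(v_j,h_j)$ satisfies $\|R_j\|\le Kj^{-k-1}$, again with $K$ independent of $k$.

Let $\Pi$ be the spectral projector of $J$ for the open unit disc. On the range of $I-\Pi$ the negative powers of $J$ are bounded. Put

$$\tilde v_j=\sum_{l=j_0}^{j-1}J^{j-1-l}\Pi R_l-\sum_{l\ge j}J^{j-1-l}(I-\Pi)R_l .$$

Then $\tilde v_{j+1}=J\tilde v_j+R_j$ and $\|\tilde v_j\|\le K_kj^{-k-1}+(K/k)j^{-k}$. Choosing first $k$ and then $j_0$ large makes $v\mapsto\tilde v$ a map of $\mathcal K$ into itself. It is continuous by dominated convergence, so the Schauder-Tychonoff theorem gives a fixed point. This is an orbit with $U_j\to U^*$ and $1/h_{j+1}-1/h_j\to\gamma$, which proves the lemma.

**Proof of part c.** Divide the iterations into blocks of length $6N$. Let each block follow the solution of lemma 3.9, beginning and ending at its state 4, which we denote by $(p^*,y^*,q^*,b^*)$.

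Suppose $(S,h,\omega,\ell)$ is near $(S^*,0,0,1)$. By the implicit function theorem, we can adjust the last four $t_i$ of a block so that 3.6 takes this state exactly to $(\ell p^*,\ell^2y^*,\ell q^*,\ell^2b^*)$. The adjusted parameters depend continuously on $S$ and lie in $T$, and $|\rho_i|$ stays bounded away from zero. The rescaling 3.8 then restores the initial state.

Put $\Delta=\kappa_1\delta$. In block $j$ use the scales $\varepsilon_j$ and $\omega=\Delta\varepsilon_j$, where

$$\varepsilon_0=K_1a_0/\Delta,\qquad \varepsilon_{j}=\max\{(1-\kappa_2)\varepsilon_{j-1},\ K_1a_{6Nj}/\Delta\}.$$

Here $\kappa_1,\kappa_2$ are small and $K_1$ is large. The ratios $\ell_j=\varepsilon_{j+1}/\varepsilon_j$ lie in $[1-\kappa_2,1]$. Moreover

$$\Theta=\sum_j\varepsilon_j^2\le K\delta^{-2}\sum_ia_i^2 ,$$

which is as small as we wish if the constant $\kappa$ of the theorem is small.

It remains to keep $S$ near $S^*$. One block and its rescaling send

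$$S_{22}\mapsto(S_{22}+O(\varepsilon_j^2))/\ell_j,\qquad S_{23}\mapsto S_{23}+O(\varepsilon_j^2),\qquad S_{33}\mapsto\ell_j(S_{33}+O(\varepsilon_j^2)).$$

Begin with $S_{23}=1$ and $S_{33}=0$. These two entries then stay within $K\Theta$ of their initial values.

Let $v_j$ be the value of $\varepsilon_jS_{22}$ at the beginning of block $j$. Then $|v_{j+1}-v_j|\le K_2\varepsilon_j^3$. Put $R_j=K_2\sum_{l\ge j}\varepsilon_l^3$, and note that $|v_j|\le R_j$ implies $|S_{22}|\le K_2\Theta$.

Suppose that a compact interval of values of $v_0$ is mapped continuously onto $[-R_j,R_j]$ by $v_j$. On this interval the next block is defined, and the range of $v_{j+1}$ contains $[-R_{j+1},R_{j+1}]$. A compact subinterval is therefore mapped exactly onto the latter. Starting from $[-R_0,R_0]$ we obtain nested intervals, and a common point gives an infinite run.

We have $f_j^TE_0f_k=\Delta\varepsilon_0^{5-j-k}\hat E_{jk}$ and $\hat E_{33}=0$. Hence $\|E_0\|_F\le K\Delta\le\delta$ for small $\kappa_1$. For $i$ in block $j$, 3.4 and 3.6 give $r_i\ge\kappa_3\Delta\varepsilon_j$, where $\kappa_3>0$ depends only on the periodic solution. With $K_1=1/\kappa_3$ this is at least $a_i$, and part c follows.

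**Proof of part d.** We now use $\omega=\Delta h$ and the coordinates

$$S=\begin{bmatrix}\zeta+\sigma^2&\sigma\\ \sigma&1\end{bmatrix},\qquad Y=\big(p-\sigma,\ y+\sigma p-\tfrac12\sigma^2,\ q-\sigma,\ b+\sigma q-\tfrac12\sigma^2\big).\tag{3.13}$$

Substitution shows that, at $h=0$, $Y$ obeys 3.7 with the matrix $\operatorname{diag}(\zeta,1)$, for every $\sigma$.

Define a map of $U=(Y,\sigma,\Delta)$ and $h$ as follows. Perform two sweeps, obtaining $S'$, and restore the form 3.13 by applying 3.8 with

$$\ell^2=\frac{\det S'}{\zeta (S'_{33})^2},\qquad h_+=\ell^2h,\qquad \Delta_+=\Delta S'_{33},\qquad \sigma_+=\frac{S'_{23}}{\ell S'_{33}}.$$

If $N$ is odd, also replace $f_2$ by $-f_2$, which changes the signs of $p$, $q$ and $\sigma$.

This map is analytic near $Y=Y^*$, $h=0$. At these points its derivative with respect to $U$ is $\operatorname{diag}(M^N,(-1)^N,1)$. Recall that $N=1$ if $t=1$. By lemma 3.10, this derivative satisfies the spectral hypothesis of lemma 3.11, and $M^N-I$ is nonsingular.

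We next compute the terms of first order in $h$. Number the steps of a sweep from $j=0$, with $\tau^0=1$. By induction, at step $j$,

$$\hat C_{11}=\tau^j+O(h),\qquad \hat C_{21}=-\mu h(q_j-\tau^jq_0)+O(h^2),\qquad \hat C_{22}=\mu h+O(h^2),$$

and the third row of $\hat C$ is $O(h^2)$. The last two components of $\hat c$ are therefore $(\mu h\pi_j,0)+O(h^2)$, where

$$\pi_j=q_0+(p_j-q_j)/\tau^j .$$

The last two components of $\hat EX$ are $\rho_j(p_{j+1},1)+O(h)$. Up to $O(h^2)$, step $j$ thus changes $S_{22}$, $S_{23}$ and $S_{33}$ by

$$-2t\mu h\pi_j\rho_jp_{j+1},\qquad -t\mu h\pi_j\rho_j,\qquad 0 .$$

At $h=0$ we have $t\rho_j(p_{j+1}-\sigma)=\zeta(q_{j+1}-q_j)$. So the step changes $\det S$ by $-2\mu h\zeta\pi_j(q_{j+1}-q_j)+O(h^2)$. It follows that

$$h_+=h-\gamma h^2+O(h^3),\qquad \sigma_+=(-1)^N\big[\sigma+h(\tfrac12\gamma\sigma-\gamma')\big]+O(h^2),\qquad \Delta_+=\Delta+O(h^2),\tag{3.14}$$

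where

$$\gamma=2\mu\sum\pi_j(q_{j+1}-q_j),\qquad \gamma'=t\mu\sum\pi_j\rho_j .$$

The sums run over both sweeps at $h=0$, and depend only on $Y$ and $\sigma$.

We claim that $\gamma>0$ at $Y=Y^*$, $\sigma=0$. One sweep contributes to $\gamma/(2\mu)$ the amount

$$\sum_j\frac{(q_{j+1}-q_j)^2}{t\tau^j}-\frac12(q_N-q_0)^2+\frac12(q_N^2-q_0^2).$$

The last terms cancel over the two sweeps, because $q_{2N}=\pm q_0$. Since $\sum_jt\tau^j\le1$, the Cauchy-Schwarz inequality bounds $(q_N-q_0)^2$ by the first term. As $q_j$ is not constant, the claim follows.

With $Y=Y^*$ fixed, changing $\sigma$ adds a constant to every $\pi_j$. If $N$ is even this changes neither $\gamma$ nor $\gamma'$, since $q_{2N}=q_0$ and $\sum\rho_j=0$. In that case put $\sigma^*=2\gamma'/\gamma$. If $N$ is odd put $\sigma^*=0$. Fix a small $\Delta^*>0$, let $U^*=(Y^*,\sigma^*,\Delta^*)$, and let $\gamma$ now denote its value at $U^*$.

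We solve 3.12 one order at a time. Suppose that the coefficients of degree less than $k$ have been chosen so that the difference of the two sides has

- $Y$ component $O(h^k)$,
- $\Delta$ component $O(h^{k+1})$,
- $\sigma$ component $O(h^k)$ for odd $N$ and $O(h^{k+1})$ for even $N$.

By 3.14 the constant series $U^*$ achieves this for $k=1$. Adding $(Y',\sigma',\Delta')h^k$ changes the coefficients of these powers by

$$(M^N-I)Y',\qquad k\gamma\Delta',\qquad \begin{cases}-2\sigma'&(N\text{ odd}),\\ (k+\frac12)\gamma\sigma'+\text{a linear function of }Y'&(N\text{ even}).\end{cases}$$

This triangular system is nonsingular. All three coefficients can thus be removed, and the induction continues.

Lemma 3.11 now supplies an orbit with $U_j\to U^*$ and $jh_j\to1/\gamma$. Since $f_k^TEf_l=\Delta\varepsilon^{6-k-l}\hat E_{kl}$, the error matrix tends to a rank-one matrix of norm $\Delta^*/\mu'$. For small $\Delta^*$, any sufficiently late point of the orbit is therefore a start.

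Along the resulting run $|\rho_i|\to1$ and $\|BX\|\to1$. Each application of the map comprises $2N$ iterations, so

$$i\,\|s_{i+1}\|/\|s_i\|\to2N\Delta^*/\gamma .$$

Finally, $e_i=-\sum_{l\ge i}s_l$ gives $\|e_i\|/\|s_i\|\to1$. This proves part d, and with it theorem 3.1.

## 4. COMPUTATION OF THE PERIODIC SOLUTIONS

All calculations in this section are exact. A dot denotes a first variation.

**Proof of lemma 3.9:** Substitution shows that table 1 satisfies 3.7 with $S=S^*$. Its last row is its first with the signs of $p,q,\rho$ reversed. This reversal is a symmetry of 3.7, so the solution continues with period six.

**TABLE 1. A PERIODIC SOLUTION OF THE LIMITING RECURSION**

| $i$ | $p_i$ | $q_i$ | $2y_i$ | $2b_i$ | $\rho_i$ | $t_i$ |
|---|---|---|---|---|---|---|
| 0 | −76 | −35 | −11191 | 2831 | −41 | 5/41 |
| 1 | 171 | −40 | 9139 | 1121 | 211 | 85/211 |
| 2 | 19 | 45 | 399 | 4351 | −26 | 5/13 |
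| 3 | 76 | 35 | −11191 | 2831 | 41 | 5/41 |

Eliminating $y_i$ and $t_i$ from 3.7 gives

$$b_{i+1}=b_i+p_{i+1}(q_{i+1}-q_i),\qquad (p_{i+1}-q_{i+1})p_{i+2}=-2b_i-p_{i+1}q_{i+1}.\tag{4.1}$$

Consider a variation of $t_0,\dots,t_3$ for which states 0 and 4 are stationary. Then $p_1$ and $p_5$ are stationary too. The equations 4.1 with $i=3$ give first $\dot b_3=0$ and then $\dot q_3=0$. With $\dot q_3=0$, the equations for $i=0,1,2$ give the following responses to $\dot q_1$ and $\dot q_2$.

| $(\dot q_1,\dot q_2)$ | $\dot b_1$ | $\dot p_2$ | $\dot b_2$ | $\dot p_3$ | $\dot b_3$ | $41\dot p_4$ |
|---|---|---|---|---|---|---|
| (1,0) | 171 | −152/211 | 19152/211 | 26885/2743 | −19874/2743 | 3158408/2743 |
| (0,1) | 0 | 0 | 19 | −57/26 | −456/13 | −4370/13 |

The signs in the last two columns show that these columns are linearly independent. Hence $\dot b_3=\dot p_4=0$ forces $\dot q_1=\dot q_2=0$. From $q_{i+1}=q_i+t_i\rho_i$ we then obtain $\dot t_0=\dots=\dot t_3=0$ in turn, which proves the lemma.

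**Proof of lemma 3.10:** Since $tp_i=q_{i+1}-\tau q_i$ and $t\rho_i=b_{i+1}-b_i$, we may use $(b_i,b_{i+1},q_i,q_{i+1})$ as the state. The recursion becomes

$$\begin{aligned}(b_{i+1}-b_i)(q_{i+2}-\tau q_{i+1})/t-\zeta(q_{i+1}-q_i)&=0,\\ b_{i+2}-\tau b_{i+1}+tb_i+q_i(q_{i+2}-\tau q_{i+1})&=0.\end{aligned}\tag{4.2}$$

We seek a solution with $q_{i+2}=-q_i$, $b_{i+2}=b_i$ and $b_1=b_0+t$. The first equation requires

$$tp_1=-q_0-\tau q_1=\zeta(q_1-q_0),\qquad tp_2=-q_1+\tau q_0=\zeta(q_0+q_1).\tag{4.3}$$

This linear system for $(q_0,q_1)$ is singular because $2\zeta^2=1+\tau^2$. Normalize a nonzero solution by $\zeta(q_0^2+q_1^2)=-2t$. The two instances of the second equation of 4.2 then agree, and they determine $b_0$. This gives $Y^*$. From 4.3 and the normalization we also get

$$\zeta^2(q_1^2-q_0^2)=t(1+\tau),\qquad 2\zeta^2q_0q_1=t^2 .$$

An eigenvector of $M$ with eigenvalue $\lambda$ is a variation with $\dot b_{i+2}=\lambda\dot b_i$ and $\dot q_{i+2}=-\lambda\dot q_i$. By 4.2, this means that $(\dot b_0,\dot b_1,\dot q_0,\dot q_1)$ is a null vector of

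$$\begin{bmatrix}-p_1&p_1&\zeta-\lambda&-\tau-\zeta\\ \lambda p_2&-p_2&\lambda(\zeta-\tau)&\lambda+\zeta\\ \lambda+t&-\tau&tp_1-\lambda q_0&-\tau q_0\\ -\tau\lambda&\lambda+t&\tau\lambda q_1&tp_2-\lambda q_1\end{bmatrix}.\tag{4.4}$$

Expand the determinant along the first two columns. The identities above reduce the minors to the following.

| Rows | Sign | Minor | Complementary minor |
|---|---|---|---|
| 1,2 | + | $p_1p_2(1-\lambda)$ | $q_0q_1\lambda(\lambda+\tau^2)+t(2\lambda+1+\tau)$ |
| 1,3 | − | $-p_1(\lambda+1-2\tau)$ | $-\zeta q_1\lambda(\lambda+1+2\tau)$ |
| 2,4 | − | $p_2\lambda(\lambda+1-2\tau)$ | $-\zeta q_0(\lambda+1+2\tau)$ |
| 1,4 | + | $-tp_1(\lambda+1)$ | $(\lambda+1)(q_0\lambda-\zeta tp_1)+2\tau q_1\lambda$ |
| 2,3 | + | $tp_2(\lambda+1)$ | $(\lambda+1)(q_1\lambda+\zeta tp_2)-2\tau q_0\lambda$ |
| 3,4 | + | $(\lambda+t)^2-\tau^2\lambda$ | $(1-\lambda)(\lambda+\zeta^2)$ |

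With $\theta=(1-\tau^2)/(1+\tau^2)$, the negative of the determinant is

$$\begin{aligned}\chi(\lambda)={}&(\lambda-1)\big[\theta\lambda(\lambda+\tau^2)+(1+\tau)(2\lambda+1+\tau)\big]+2\tau\lambda\big[(\lambda+1)^2-4\tau^2\big]\\ &+2t(\lambda+1)\big[(\lambda+1)(\lambda+1+\tau^2)-2\tau\lambda\big]+(\lambda-1)(\lambda+\zeta^2)\big[(\lambda+t)^2-\tau^2\lambda\big].\end{aligned}$$

This monic quartic is the characteristic polynomial of $M$. Write $\chi_3$ and $\chi_0$ for its cubic and constant coefficients. Then

$$\chi(1)=16t(1+\tau^2)>0,\qquad \chi(-1)=2\tau^2(2\theta+4\tau+1-\tau^2)\ge0,$$

$$\chi_3-\chi_0-3=\theta+\tau-\tfrac12\tau^2+\tau^3+\tfrac12\tau^4>0 .$$

A nonreal root of modulus one would give a factorization

$$\chi(\lambda)=\big(\lambda^2+(2-\eta)\lambda+1\big)\big(\lambda^2+(\chi_3-2+\eta)\lambda+\chi_0\big)$$

with $\eta>0$. Then $\chi(-1)=-\eta(\chi_3-\chi_0-3+\eta)<0$, a contradiction.

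The only possible root on the unit circle is therefore $-1$, and it occurs only for $t=1$. In that case

$$\chi(\lambda)=(\lambda+1)^2\big(\lambda^2+\tfrac52\lambda+\tfrac12\big),$$

and the last two rows of 4.4 vanish at $\lambda=-1$. The double eigenvalue thus has two independent eigenvectors, and the lemma is proved.
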